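# A Short Proof of the Almost Complete Rate in Single Index Regression for Functional Quasi-Associated Data

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- Bouzebda, Laksaci and Mohammedi gave an almost complete rate for the kernel regression estimator, at a fixed point and with a known functional index, for quasi-associated data with geometrically decaying covariances and conditional moments of order $p>4$. Their proof relies on an exponential inequality obtained by cumulant methods. We give a short proof that uses no outside concentration result. It caps the partial sums, so that their exponential is an admissible test function in the definition of quasi-association. We obtain the same rate under a weaker bandwidth assumption. The original assumption forces the kernel window to be eventually empty, whereas ours admits polynomial bandwidths for which the rate tends to zero. It includes a condition on the mass at the edge of the window, which cannot be omitted.

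**Keywords:**

- *single functional index model; kernel regression; quasi-association; almost complete convergence; Lindley recursion.*

**AMS Subject Classification:**

- 62G08, 62G20, 60E15.

## 1. INTRODUCTION

In the single functional index model, a curve acts on a scalar response through one linear projection, so the smoothing problem is one-dimensional. The almost complete convergence of the kernel estimator for independent data is due to [8]. We refer to [9] for the general methodology and to [2] for censored responses.

For time series, quasi-association is an alternative to strong mixing. It was introduced in [4], belongs to the weak dependence conditions of [7], and was studied in Hilbert spaces in [5, 6]. Under this condition, Bouzebda, Laksaci and Mohammedi [3, Theorem 4.1] obtained the almost complete rate of the single index estimator.

Their proof, the only one we know, applies the inequality of Kallabis and Neumann [12], which is itself proved by estimating cumulants of all orders. To check its hypotheses, they bound the covariances of products of arbitrary length in two ways and interpolate between the bounds. They also split the variance into short and long lags.

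The closest elementary approach is that of Arab and Oliveira [1, Lemma 7], who follow [11] and factorize the Laplace transform one block at a time. However, the exponential of a long sum has an exponentially large Lipschitz constant. This leads them to blocks longer than $\sqrt n$ and costs a small power of $n$ in the rate.

The purpose of this paper is to prove the theorem of [3] directly from the definition of quasi-association. We start the partial sums below zero and never let them exceed zero. Their exponential is then bounded and 1-Lipschitz, so blocks of logarithmic length suffice. The resulting tail bound is only polynomially small, but that is all almost complete convergence requires. None of the steps of [3] described above is needed.

Up to sign, the recursion we use is that of Lindley [13], and iterating its exponential moment is in the spirit of Hajek [10]. The alternating blocks are Bernstein's, and tail bounds with an additive dependence term are familiar under mixing [14]. We have not seen the cap used to control the Lipschitz constant in a covariance inequality.

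The bandwidth assumption printed in [3] turns out to leave the kernel window eventually empty. We therefore work under a weaker assumption, which contains both the printed case and bandwidths of statistical interest. The separate asymptotic normality result of [3] is not considered here.

Sections 2 and 3 give the model and the assumptions. Section 4 states the theorem and two lemmas, Section 5 discusses the scope of the result, and Section 6 contains the proofs.

## 2. MODEL AND ESTIMATOR

Let $H$ be a separable real Hilbert space with orthonormal basis $(e_k)_{k\ge1}$. Let $(X_i,Y_i)_{i\ge1}$ be identically distributed in $H\times\mathbb R$, and write $X_i^k=\langle X_i,e_k\rangle$. All Lipschitz constants refer to the $\ell^1$ norm.

**Definition 2.1** (see [4, 5]). The sequence is *quasi-associated* if, for every $m$, the vectors $W_i=(X_i^1,\dots,X_i^m,Y_i)$ satisfy

$$
\big|\mathrm{Cov}\big(f(W_i,i\in I),\,g(W_j,j\in J)\big)\big|\le \mathrm{Lip}(f)\,\mathrm{Lip}(g)\sum_{i\in I}\sum_{j\in J}\sum_{k,l=1}^{m+1}\big|\mathrm{Cov}(W_i^k,W_j^l)\big|
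$$

for all disjoint finite sets $I,J$ and all bounded Lipschitz functions $f,g$. We denote by $\lambda_{i,j}$ the increasing limit of the sum over $k,l$ as $m\to\infty$.

Fix $\theta,x\in H$ and put $E_i=\langle\theta,x-X_i\rangle$. For disjoint finite $I,J$ and bounded Lipschitz $f,g$, the definition gives

$$
\big|\mathrm{Cov}\big(f((E_i,Y_i)_{i\in I}),\,g((E_j,Y_j)_{j\in J})\big)\big|\le \max(1,\|\theta\|^2)\,\mathrm{Lip}(f)\,\mathrm{Lip}(g)\sum_{i\in I}\sum_{j\in J}\lambda_{i,j}. \tag{2.1}
$$

Indeed, as in [6, Lemma 3.1], replace $E_i$ by $\sum_{k\le m}\langle\theta,e_k\rangle\langle x-X_i,e_k\rangle$, which is a $\|\theta\|$-Lipschitz function of $W_i$. Then let $m\to\infty$ by dominated convergence.

The model is $\mathbb E(Y_i\mid X_i)=r_\theta(X_i)$, where $r_\theta=r(\langle\theta,\cdot\rangle)$. For a kernel $K$ and positive bandwidths $h_n\to0$, the estimator is

$$
\widehat r_{\theta,n}(x)=\frac{\sum_{i=1}^nY_iK_i}{\sum_{i=1}^nK_i},\qquad K_i=K\big(|E_i|/h_n\big), \tag{2.2}
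$$

with the usual convention $0/0=0$. Here $|E_i|$ is the semi-metric $d_\theta(x,X_i)$ of [3]. The formula for $K_i$ is printed there without the absolute value, and Section 5.2 covers that reading too.

## 3. ASSUMPTIONS AND NOTATION

Throughout, $n\ge3$, and $C$ denotes a positive constant that does not depend on $n$ and may change from line to line. Set

$$
G(h)=\mathbb P(|E_1|\le h),\qquad \psi(h)=\sup_{i\ne j}\mathbb P(|E_i|\le h,\ |E_j|\le h),
$$

and

$$
G_n=G(h_n),\qquad \psi_n=\psi(h_n),\qquad \chi_n=\max(\psi_n,G_n^2),\qquad v_n=\chi_n^{1/2}.
$$

Each of the next four assumptions follows from the one with the same number in [3].

**(H₁)** $G_n>0$, and $G$ is differentiable from the right at $0$.

**(H₂)** The sequence $(X_i,Y_i)$ is quasi-associated. For some $a>0$, some $p>4$ and all $i\neq j$:

- (i) $\lambda_{i,j}\le Ce^{-a|i-j|}$;
- (ii) $\mathbb E(|Y_iY_j|\mid X_i,X_j)\le C$ and $\mathbb E(|Y_i|^p\mid X_i)\le C$ almost surely.

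**(H₃)** For some $\beta>0$ and all $u,u'\in H$, $\ |r_\theta(u)-r_\theta(u')|\le C|\langle\theta,u-u'\rangle|^\beta$.

**(H₄)** $K$ vanishes outside $[0,1]$. On $[0,1]$ it is Lipschitz and bounded below by a constant $c>0$.

The bandwidth assumption of [3] is the following.

**(H₅)** For some positive sequence $(\delta_n)$, we have $\delta_n^{p-2}\chi_n^{(p-4)/(2p)}\to0$ and $\sum_n n\delta_n^{-p}<\infty$.

We replace it by a weaker one. Put

$$
T_n=\max\Big\{1,\ \big(nv_n/\log^3n\big)^{1/2}\Big\}.
$$

**(B)** The bandwidths satisfy:

- (i) $v_n\log n=O(1)$;
- (ii) $\sum_n nG_nT_n^{-p}<\infty$;
- (iii) $\sum_n ns_n<\infty$ for some $b\ge1$, where $s_n=G(h_n)-G\big((1-n^{-b})h_n\big)$.

### Comments on the assumptions

*Assumption* (H₅) *implies* (B). Under (H₅) we have $\delta_n\to\infty$, and for large $n$,

$$
v_n\le\delta_n^{-p(p-2)/(p-4)}\le\delta_n^{-p}.
$$

Therefore

$$
\sum_n nv_n<\infty. \tag{3.1}
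$$

Since $s_n\le G_n\le v_n$ and $T_n\ge1$, all three parts of (B) follow.

Relation (3.1) also shows why (H₅) should be weakened. The probability that some $i\le n$ has $|E_i|\le h_n$ is at most $nG_n$, which is then summable. So under (H₅) the window is almost surely empty for all large $n$.

Parts (i) and (ii) of (B) ask no more than the argument of [3] needs when the window is not empty. That argument uses $v_n\log\delta_n\to0$ just before its equation (7.5). This implies (i), because eventually $\delta_n^p\ge n$. Moreover, with the parameters chosen in [3], the inequality of [12] gives a polynomially small bound only when $\delta_n^2\log^5n=O(nv_n)$. Together with $\sum_n n\delta_n^{-p}<\infty$, this implies (ii).

Part (iii) handles the jump of $K$ at $1$. This jump is forced by (H₄), although the calculations in [3] treat $K$ as globally Lipschitz.

## 4. MAIN RESULTS

We write $U_n=O_{\rm a.co.}(u_n)$ if $\sum_n\mathbb P(|U_n|>\tau u_n)<\infty$ for some $\tau>0$.

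**Theorem 4.1.** *Under* (H₁)–(H₄) *and* (B), *and in particular under* (H₁)–(H₅),

$$
\widehat r_{\theta,n}(x)-r_\theta(x)=O_{\rm a.co.}\big(h_n^\beta+\rho_n\big),\qquad \rho_n=\sqrt{\frac{\chi_n^{1/2}\log n}{nG_n^2}}. \tag{4.1}
$$

The proof uses two lemmas. The first is the capped exponential bound, and the second applies it to blocks of logarithmic length.

**Lemma 4.1.** *Let $\xi_1,\dots,\xi_k$ be centered random variables with $|\xi_j|\le1$, and let $V=\sum_j\mathbb E\xi_j^2$. Let $\eta\ge0$ be such that*

$$
\big|\mathrm{Cov}\big(f(\xi_1,\dots,\xi_{j-1}),\,g(\xi_j)\big)\big|\le\eta
$$

*for $2\le j\le k$ and all bounded 1-Lipschitz functions $f,g$. Then, for every $t>0$,*

$$
\mathbb P(\xi_1+\dots+\xi_k\ge t)\le ke^V\big(e^{-t}+3k\eta\big).
$$

**Lemma 4.2.** *Assume quasi-association and* (H₂)(i), *and fix $d\ge1$. Let $Z_i=F(E_i,Y_i)$, where $|F|\le M$ and $\mathrm{Lip}(F)\le n^dM$ for some $M>0$. Suppose that $\mathbb EZ_i^2\le\alpha$, and that $\mathbb E|Z_iZ_j|\le\gamma$ for $i\ne j$. Then*

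$$
\mathbb P\left(\Big|\sum_{i=1}^n(Z_i-\mathbb EZ_i)\Big|>C\Big(\sqrt{n(\alpha+\gamma\log n)\log n}+M\log^2n\Big)\right)\le\frac C{n^2},
$$

*where $C$ depends only on $d$, $\|\theta\|$ and the constants in* (H₂)(i).

## 5. DISCUSSION AND APPLICATIONS

Nothing in this section is used in the proof of Theorem 4.1.

### 5.1. On the admissible bandwidths

Suppose that $E_1$ has a density bounded above and away from zero near $0$, and that $\psi(h)=O(h^2)$. Then $v_n\asymp G_n\asymp h_n$, and (B)(iii) holds with $b=3$. For $h_n=n^{-\kappa}$ with $0<\kappa<1$, part (i) holds, and the general term in (ii) has order

$$
n^{-(1-\kappa)(p-2)/2}\log^{3p/2}n.
$$

Thus (B) holds whenever $0<\kappa<(p-4)/(p-2)$, and (4.1) gives the classical rate $h_n^\beta+\sqrt{\log n/(nh_n)}$. By (3.1), none of these bandwidths satisfies (H₅).

### 5.2. On other kernels

*Continuous kernels.* Assumption (H₄) may be replaced by the following: $K\ge0$ is Lipschitz on $[0,\infty)$, vanishes outside $[0,1]$, and satisfies $\mathbb EK_1\ge cG_n$. The proof then applies with $\widetilde K=K$, and (B)(iii) is not needed.

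*Signed weights.* Suppose that $K(E_i/h_n)$ is used in (2.2). Under (H₅), both versions of the estimator vanish outside events of summable probability, by (3.1). Hence (4.1) holds under (H₁)–(H₅) for this version too.

It also holds under (H₁)–(H₄) and (B), provided that $\mathbb P(0\le E_1\le h_n)\ge c'G_n$ for some $c'>0$. In the proof, multiply $\widetilde K(u)$ by $\min(1,n^3u_+)$ to remove the jump at $0$. This alters each weight with probability at most $G(n^{-3}h_n)=O(n^{-3})$, and the Lipschitz constant remains polynomial in $n$. The added hypothesis supplies the lower bound on the mean of the denominator.

### 5.3. On the edge condition

Condition (B)(iii) holds, with $b$ large, whenever $G$ is Hölder continuous near $0$. For kernels satisfying (H₄), it cannot simply be deleted.

**Proposition 5.1.** *There is a model satisfying* (H₁)–(H₄) *and* (B)(i)–(ii), *with $\rho_n\to0$, in which $\widehat r_{\theta,n}(x)$ does not converge in probability to $r_\theta(x)$.*

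## 6. PROOFS

### Proof of Lemma 4.1

Define

$$
R_0=-t,\qquad R_j=\min(0,\,R_{j-1}+\xi_j).
$$

If $R_1,\dots,R_k$ are all negative, then $\sum_j\xi_j-t=R_k<0$. Hence

$$
\mathbb P\Big(\sum_j\xi_j\ge t\Big)\le\sum_{j=1}^k\mathbb P(R_j=0)\le\sum_{j=1}^k\mathbb Ee^{R_j}.
$$

By induction, $R_{j-1}$ is a nonpositive 1-Lipschitz function of $(\xi_1,\dots,\xi_{j-1})$. So $e^{R_{j-1}}$ is a bounded 1-Lipschitz function of these variables. Also, $e^{\xi_j}=e^{\min(\xi_j,1)}$ is a bounded 3-Lipschitz function of $\xi_j$. Using $e^z\le1+z+z^2$ on $[-1,1]$, we obtain

$$
\mathbb Ee^{R_j}\le\mathbb E\big(e^{R_{j-1}}e^{\xi_j}\big)\le\mathbb Ee^{R_{j-1}}\,\mathbb Ee^{\xi_j}+3\eta\le e^{\mathbb E\xi_j^2}\,\mathbb Ee^{R_{j-1}}+3\eta.
$$

Iteration gives $\mathbb Ee^{R_j}\le e^V(e^{-t}+3k\eta)$ for every $j\le k$. □

### Proof of Lemma 4.2

Put

$$
q=\Big\lceil\frac{2d+7}{a}\log n\Big\rceil,\qquad w=2qM+\sqrt{\frac{n(\alpha+q\gamma)}{\log n}}.
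$$

Cut $\{1,\dots,n\}$ into consecutive blocks of length $q$, the last possibly shorter. Let $I_1,\dots,I_k$ be either the odd-numbered or the even-numbered blocks, and set

$$
\xi_j=\frac1w\sum_{i\in I_j}(Z_i-\mathbb EZ_i).
$$

Then $|\xi_j|\le1$. Moreover,

$$
w^2\,\mathbb E\xi_j^2\le\mathbb E\Big(\sum_{i\in I_j}Z_i\Big)^2\le|I_j|(\alpha+q\gamma),
$$

so $V\le\log n$.

Since $w\ge M$, a 1-Lipschitz function of some of the $\xi_j$ is an $n^d$-Lipschitz function of the pairs $(E_i,Y_i)$ in the corresponding blocks. Distinct blocks $I_j$ are more than $q$ apart. By (2.1) and (H₂)(i), Lemma 4.1 therefore applies to $(\xi_j)$ and to $(-\xi_j)$ with

$$
\eta=Cn^{2d+2}e^{-aq}\le Cn^{-5}.
$$

Taking $t=4\log n$ and using $k\le n$, we find

$$
\mathbb P\Big(\Big|\sum_j\xi_j\Big|\ge4\log n\Big)\le2n^2\big(n^{-4}+3n\eta\big)\le Cn^{-2}.
$$

Adding the odd and even blocks gives $|\sum_i(Z_i-\mathbb EZ_i)|\le8w\log n$ outside an event of probability at most $Cn^{-2}$. Since $q\le C\log n$, this is the claim. □

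### Proof of Theorem 4.1

By (B)(i), $G(0)\le G_n\le v_n\to0$, so $G(0)=0$. By (H₁) and (B)(ii)–(iii), we may take $n$ so large that

$$
G_n\le Ch_n,\qquad nG_n\le T_n^p,\qquad ns_n\le\tfrac12. \tag{6.1}
$$

The definitions of $T_n$ and $\rho_n$ give

$$
nG_n\rho_n=\sqrt{nv_n\log n}=T_n\log^2n\qquad\text{whenever }T_n>1. \tag{6.2}
$$

**Step 1: Lipschitz summands.** Define

$$
\widetilde Y_i=\max\big(-T_n,\min(Y_i,T_n)\big),\qquad \widetilde K(u)=K(u)\min\big(1,\,n^b(1-u)_+\big).
$$

The function $\widetilde K$ is $Cn^b$-Lipschitz on $[0,\infty)$. It satisfies $0\le\widetilde K\le K$, and it equals $K$ outside $(1-n^{-b},1]$. Put

$$
\widetilde K_i=\widetilde K(|E_i|/h_n),\qquad N=\sum_{i=1}^n\widetilde Y_i\widetilde K_i,\qquad D=\sum_{i=1}^n\widetilde K_i.
$$

By the union bound and Markov's inequality conditional on $X_1$,

$$
\mathbb P\big(\widehat r_{\theta,n}(x)\ne N/D\big)\le n\,\mathbb P\big(|E_1|\le h_n,\ |Y_1|>T_n\big)+ns_n\le CnG_nT_n^{-p}+ns_n.
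$$

This is summable by (B), so it suffices to prove (4.1) for $N/D$. Let $A\ge1$ be a constant, to be fixed in Step 3. The constants $C$ below do not depend on $A$.

**Step 2: the indices $n$ with $nG_n\le A\log^2n$.** If $T_n>1$, then $T_n\le A\rho_n$ by (6.2). If $T_n=1$, then $nG_n\le1$ by (6.1), so $\rho_n^2\ge\log n/(nG_n)\ge1$, and again $T_n\le A\rho_n$. Since $|N/D|\le T_n$, we have the deterministic bound

$$
|N/D-r_\theta(x)|\le\big(1+|r_\theta(x)|\big)A\rho_n.
$$

**Step 3: the indices $n$ with $nG_n>A\log^2n$.** Here $nG_n>1$, so (6.1) gives $T_n>1$ and $1/h_n\le Cn$.

The summands of $D$ and $N$ are functions of $(E_i,Y_i)$ bounded by $M=\|K\|_\infty$ and $M=T_n\|K\|_\infty$, respectively. Their Lipschitz constants are at most $Cn^{b+1}M$, hence at most $n^{b+2}M$ for large $n$. They vanish unless $|E_i|\le h_n$, so (H₂)(ii) allows us to take $\alpha=CG_n$ and $\gamma=C\psi_n$ in Lemma 4.2. Thus, outside an event of probability at most $Cn^{-2}$,

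$$
|D-\mathbb ED|\le C(\sigma_n+\log^2n),\qquad |N-\mathbb EN|\le C(\sigma_n+T_n\log^2n), \tag{6.3}
$$

where $\sigma_n^2=n(G_n+\psi_n\log n)\log n$. We work on the event where (6.3) holds.

*Denominator.* Since $\psi_n\le G_n$, we have $\sigma_n^2\le2nG_n\log^2n$. Therefore $|D-\mathbb ED|\le CA^{-1/2}nG_n$. On the other hand, (H₄) and (6.1) give $\mathbb ED\ge cn(G_n-s_n)\ge cnG_n/2$. We fix $A$ so large that these two bounds imply

$$
D\ge cnG_n/4. \tag{6.4}
$$

*Fluctuations.* By (B)(i), $G_n+\psi_n\log n\le v_n+v_n^2\log n\le Cv_n$. By (6.2), both right-hand sides in (6.3) are then at most $CnG_n\rho_n$.

*Bias.* Conditioning on $X_1$ gives

$$
\mathbb E\big(N-r_\theta(x)D\big)=n\,\mathbb E\big[(r_\theta(X_1)-r_\theta(x))\widetilde K_1\big]+n\,\mathbb E\big[(\widetilde Y_1-Y_1)\widetilde K_1\big].
$$

The first term is at most $CnG_nh_n^\beta$ in absolute value, by (H₃). For the second, use $|\widetilde Y_1-Y_1|\le|Y_1|^pT_n^{1-p}$. By (H₂)(ii), (6.1) and (6.2), its absolute value is at most

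$$
CnG_nT_n^{1-p}\le CT_n\le CnG_n\rho_n.
$$

Combining the fluctuations and the bias, we get $|N-r_\theta(x)D|\le CnG_n(h_n^\beta+\rho_n)$. Division by $D$, using (6.4), yields

$$
|N/D-r_\theta(x)|\le C(h_n^\beta+\rho_n).
$$

The exceptional probabilities $Cn^{-2}$ are summable. Together with Steps 1 and 2, this proves (4.1). □

### Proof of Proposition 5.1

Take $H=\mathbb R$, $\theta=1$, $x=0$, $K=\mathbb 1_{[0,1]}$ and $h_n=n^{-1/4}$. Write $n_m=16^m$. Consider the following mutually independent variables:

- integers $L_i$ with $\mathbb P(L_i=m)=3\cdot4^{-m}$ for $m\ge1$;
- symmetric signs $Y_i$;
- symmetric signs $\zeta(m,y,k)$, for $m,k\ge1$ and $y=\pm1$.

Set

$$
X_i=2^{-L_i}+e^{-n_{L_i}}\,\zeta\big(L_i,Y_i,\max(i,n_{L_i})\big).
$$

The pairs $(X_i,Y_i)$ are identically distributed, and $Y_i$ is independent of $X_i$, so $r_\theta=0$. Since $2^{-L_i-1}<X_i<2^{-L_i+1}$, we have $G(h)\asymp h^2$ and $\psi(h)\asymp h^4$ near $0$. Hence $v_n\asymp G_n\asymp n^{-1/2}$ and $\rho_n\to0$. With $p=8$, assumptions (H₁), (H₂)(ii), (H₃), (H₄) and (B)(i)–(ii) follow.

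We next check the dependence conditions. For $\ell=(m,y,k)$, put

$$
c_{i,\ell}=\tfrac32\,4^{-m}e^{-n_m}\,\mathbb 1_{\{k=\max(i,n_m)\}}.
$$

Given $\zeta$, the pairs are independent, with $\mathbb E(Y_i\mid\zeta)=0$ and $\mathbb E(X_i\mid\zeta)=\mathbb EX_i+\sum_\ell c_{i,\ell}\zeta(\ell)$. Thus $\lambda_{i,j}=\sum_\ell c_{i,\ell}c_{j,\ell}$ for $i\neq j$.

Let $f,g$ be bounded Lipschitz functions of the pairs indexed by disjoint finite sets $I,J$. By conditional independence, their covariance equals that of $\mathbb E(f\mid\zeta)$ and $\mathbb E(g\mid\zeta)$. Flipping $\zeta(\ell)$ changes $\mathbb E(f\mid\zeta)$ by at most $2\,\mathrm{Lip}(f)\sum_{i\in I}c_{i,\ell}$. If the signs are revealed one at a time, the corresponding martingale increment is bounded by half this amount. The same holds for $g$, so orthogonality of the increments gives

$$
|\mathrm{Cov}(f,g)|\le\mathrm{Lip}(f)\,\mathrm{Lip}(g)\sum_{i\in I}\sum_{j\in J}\sum_\ell c_{i,\ell}c_{j,\ell}.
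$$

This is quasi-association. For $i\ne j$, the product $c_{i,\ell}c_{j,\ell}$ vanishes unless $i,j\le n_m$. Hence, for $u\ge1$,

$$
\sum_{|i-j|\ge u}\lambda_{i,j}\le\sum_{m:\,n_m>u}n_m^2e^{-2n_m}\le Ce^{-u},
$$

which gives (H₂)(i).

Finally, take $n=n_m$, so that $h_n=2^{-m}$. Condition on the event $\{\zeta(m,1,n)=-1,\ \zeta(m,-1,n)=1\}$, which has probability $1/4$. For $i\le n$, we then have $K_i=1$ exactly when $L_i>m$ or $(L_i,Y_i)=(m,1)$. The numerator and denominator in (2.2) become sums of independent variables, with means $\frac32 4^m$ and $\frac52 4^m$ and variances $O(4^m)$. By Chebyshev's inequality, their ratio tends to $3/5$ in conditional probability. Therefore

$$
\liminf_{m\to\infty}\mathbb P\big(\widehat r_{\theta,n_m}(0)>1/2\big)\ge1/4,
$$

whereas $r_\theta(0)=0$. □

## REFERENCES

[1] Arab, I. and Oliveira, P.E. (2017). Asymptotic results for certain weak dependent random variables, arXiv:1702.01092.

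[2] Attaoui, S.; Bentata, B.; Bouzebda, S. and Laksaci, A. (2024). The strong consistency and asymptotic normality of the kernel estimator type in functional single index model in presence of censored data, *AIMS Mathematics*, **9**(3), 7340–7371.

[3] Bouzebda, S.; Laksaci, A. and Mohammedi, M. (2022). Single index regression model for functional quasi-associated time series data, *REVSTAT*, **20**(5), 605–631.

[4] Bulinski, A. and Suquet, C. (2001). Normal approximation for quasi-associated random fields, *Statist. Probab. Lett.*, **54**(2), 215–226.

[5] Douge, L. (2010). Théorèmes limites pour des variables quasi-associées hilbertiennes, *Ann. I.S.U.P.*, **54**(1–2), 51–60.

[6] Douge, L. (2018). Nonparametric regression estimation for quasi-associated Hilbertian processes, arXiv:1805.02422.

[7] Doukhan, P. and Louhichi, S. (1999). A new weak dependence condition and applications to moment inequalities, *Stochastic Process. Appl.*, **84**(2), 313–342.

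[8] Ferraty, F.; Peuch, A. and Vieu, P. (2003). Modèle à indice fonctionnel simple, *C. R. Math. Acad. Sci. Paris*, **336**(12), 1025–1028.

[9] Ferraty, F. and Vieu, P. (2006). *Nonparametric Functional Data Analysis*, Springer, New York.

[10] Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications, *Adv. Appl. Probab.*, **14**(3), 502–525.

[11] Ioannides, D.A. and Roussas, G.G. (1999). Exponential inequality for associated random variables, *Statist. Probab. Lett.*, **42**(4), 423–431.

[12] Kallabis, R.S. and Neumann, M.H. (2006). An exponential inequality under weak dependence, *Bernoulli*, **12**(2), 333–350.

[13] Lindley, D.V. (1952). The theory of queues with a single server, *Proc. Cambridge Philos. Soc.*, **48**(2), 277–289.

[14] Rio, E. (2000). *Théorie asymptotique des processus aléatoires faiblement dépendants*, Springer, Berlin.
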